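\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~~}

\title{\Large\bfseries How much independence does the von Bahr--Esseen inequality need under sub-linear expectations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a classical probability space, pairwise independence is enough for the von Bahr--Esseen inequality. We show that under sub-linear expectations no fixed order of independence is enough when $1<p<2$. Consider $n$ random variables with upper and lower means zero, any $k\geq2$ of which, taken in their natural order, are independent in Peng's sense. Up to factors depending only on $p$, the best constant in the $p$-th moment inequality is $1+(n^{1-1/p}/k)^{p(2-p)/2}$. It is therefore bounded exactly when $k$ is at least of order $n^{1-1/p}$. As an application, for fixed $k$ and identically distributed, uniformly integrable sequences of this kind, we find the weakest tail condition that guarantees complete convergence with norming $n^{\alpha}$, $1/p\leq\alpha<1$. For the Marcinkiewicz--Zygmund strong law under a countably sub-additive capacity, it is a Choquet moment of order $3-2/p$, in place of the classical order $p$.
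\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random variables with mean zero and let $S_n=\sum_{i=1}^nX_i$. For $1\leq p\leq2$, the inequality of von Bahr and Esseen (1965) reads
\begin{equation}
E|S_n|^p\leq C_p\sum_{i=1}^nE|X_i|^p.\label{I1}
\end{equation}
It is a standard route to laws of large numbers when variances may be infinite. The case $p=2$ uses only pairwise independence. Chen et al. (2014) showed that the same is true for $1<p<2$, by deducing \eqref{I1} from the case $p=2$ through truncation. The limit theorems behave similarly. For $1\leq p<2$, the Marcinkiewicz--Zygmund strong law and the theorem of Baum and Katz (1965) hold for pairwise independent, identically distributed sequences under the usual $p$-th moment condition; see Rio (1995) and Th\`anh (2020).

We study the corresponding questions for sub-linear expectations, which describe models with an uncertain distribution; see Peng (2019). Let $(\Omega,\mathcal F)$ be a measurable space. Write $C_{l,Lip}$ for the functions $\varphi$ of finitely many real variables such that $|\varphi(x)-\varphi(y)|\leq C(1+|x|^m+|y|^m)|x-y|$ for some $C$ and $m$. Let $\mathcal H$ be a linear space of measurable real functions on $\Omega$ that is closed under composition with such $\varphi$.

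\head{Definition 1.1.}{\it A map $\E:\mathcal H\to[-\infty,\infty]$ is a sub-linear expectation if it is monotone, preserves constants, is positively homogeneous, and satisfies $\E[X+Y]\leq\E[X]+\E[Y]$ whenever the right side is defined. We call $X\in\mathcal H$ centered if $\E[X]=\E[-X]=0$.}
\medskip

The associated capacity and the Choquet integral of $Y\geq0$ are
$$\V(A)=\inf\{\E[\zeta]:I_A\leq\zeta,\ \zeta\in\mathcal H\},\qquad C_{\V}[Y]=\int_0^\infty\V(Y>u)\,du.$$
The capacity is sub-additive and satisfies Markov's inequality. Random variables $X_i$ are identically distributed if $\E[\varphi(X_i)]$ does not depend on $i$ for $\varphi\in C_{l,Lip}$. Following Peng, $Y$ is independent of a random vector $X$ if
\begin{equation}
\E[\varphi(X,Y)]=\E\big[\E[\varphi(x,Y)]|_{x=X}\big]\label{I2}
\end{equation}
for every $\varphi\in C_{l,Lip}$ such that $\bar\varphi(x)=\E[|\varphi(x,Y)|]$ is finite everywhere and $\E[\bar\varphi(X)]<\infty$. A sequence is independent if each term is independent of the vector of its predecessors. Restricting this requirement to short subsequences gives the following notion, in which $X_I=(X_i)_{i\in I}$.

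\head{Definition 1.2.}{\it Let $k\geq2$. A finite or infinite sequence $\{X_i\}$ is $k$-wise independent if $X_j$ is independent of $X_I$ whenever $I\subset\{1,\ldots,j-1\}$ and $1\leq|I|\leq k-1$. For $k=2$ it is called pairwise independent.}
\medskip

For a linear expectation this is ordinary $k$-wise independence. The order of the indices is kept because independence in both directions is very restrictive. By Hu (2011), it forces two non-constant variables with distributional uncertainty to be maximally distributed.

Zhang (2016) proved a maximal inequality under negative dependence which implies \eqref{I1}, with $\E$ in place of $E$, for centered independent variables. Wu and Wang (2026) treated the extended negatively dependent (END) sequences of Zhang (2022). For centered END variables and $1<p\leq2$ they obtained
\begin{equation}
\V(|S_n|>x)\leq Cx^{-p}\sum_{i=1}^n\E[|X_i|^p],\qquad x>0,\label{I3}
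\end{equation}
where $C$ depends on $p$ and the dominating constant, and they applied this to complete convergence. Marcinkiewicz--Zygmund laws under a Choquet moment of order $p$ were given by Zhang and Lin (2018) for independent sequences, and by Fu (2025) for the pseudo-independent sequences of Guo and Li (2021). All these hypotheses involve arbitrarily many variables at once. For a $k$-wise independent sequence one can apply Zhang's inequality to blocks of length $k$, but the resulting constant has order $\lceil n/k\rceil^{p-1}$.

Wu and Wang observe that the argument of Chen et al. (2014) cannot be carried over, because $\E$ is not the integral of its tail capacities. This suggests a question that we have not found in the literature. Is the \emph{theorem} of Chen et al. still true under sub-linear expectations? If it is not, how large must $k$ be?

For centered pairwise independent variables, the moment inequality holds with constant one at both $p=1$ and $p=2$. We prove that it fails for every $p$ in between, and that \eqref{I3} fails with it. For each fixed $k$, sums of centered $k$-wise independent variables with bounded $p$-th moments can have size $n^{(3-p)/2}$, rather than $n^{1/p}$. We determine the order of the best constant for all $n$ and $k$, and find that the inequality is restored exactly when $k$ reaches the order $n^{1-1/p}$. We then obtain the sharp moment conditions for complete convergence and the strong law.

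The upper bound uses the function $1-\cos x$, as von Bahr and Esseen did, and replaces it by a Taylor polynomial. Polynomial approximation is a standard tool for classical $k$-wise independence; see Kane et al. (2010) and Benjamini et al. (2012). Here the joint moments of truncated variables are not determined by the marginals, so the sum cannot simply be compared with an independent one. We instead estimate the increments of a polynomial majorant one at a time. For the lower bound, we give the summands a small common drift and cancel it, in every conditional mean given $k-1$ earlier terms, by rare large jumps. The weights of the jumps come from a variant of the interpolation formula of Riesz (1914).

Below, $c_p$ and $C_p$ are positive constants depending only on $p$, while $C$ may also depend on other fixed parameters. Their values may change from line to line. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, and $\delta_a$ is the unit mass at $a$.

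\section{Main results}

We begin with the inequality for $k$-wise independent random variables.

\head{Theorem 2.1.}{\it Let $1<p<2$ and $k\geq2$. Let $X_1,\ldots,X_n$ be centered and $k$-wise independent, with
$$M=\sum_{i=1}^n\E[|X_i|^p]<\infty,\qquad L=\sum_{i=1}^n\E[|X_i|].$$
Then for every $\tau>L/k$,
\begin{equation}
\E\big[\min\{|S_n|^p,\tau^{p-2}S_n^2\}\big]\leq C_pM.\label{M1}
\end{equation}
Consequently, for every $x>0$,
\begin{align}
\V(|S_n|>x)&\leq C_pM\big(x^{-p}+(L/k)^{2-p}x^{-2}\big),\label{M2}\\
\E[|S_n|^p]&\leq C_p\big(M+M^{p/2}(L/k)^{p(2-p)/2}\big).\label{M3}
\end{align}}

A single sequence attains these bounds, up to constants, for all $n$ and $x$.

\head{Theorem 2.2.}{\it Let $1<p<2$ and $k\geq2$. There is a centered, identically distributed, $k$-wise independent sequence $\{X_n,n\geq1\}$ with $\E[|X_1|]=\E[|X_1|^p]=1$ such that, for all $n\geq1$ and $x>0$,
\begin{align}
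\V(|S_n|>x)&\geq c_p\min\big\{1,\ n\big(x^{-p}+(n/k)^{2-p}x^{-2}\big)\big\},\label{M4}\\
\E[|S_n|^p]&\geq c_p\big(n+n^{p/2}(n/k)^{p(2-p)/2}\big).\label{M5}
\end{align}}

Let $K_p(n,k)$ be the least $K$ such that $\E[|S_n|^p]\leq K\sum_{i=1}^n\E[|X_i|^p]$ for all centered $k$-wise independent $X_1,\ldots,X_n$ on all sub-linear expectation spaces. The preceding theorems answer the question of the introduction.

\head{Theorem 2.3.}{\it Let $1<p<2$. For all $n\geq1$ and $k\geq2$,
\begin{equation}
c_p\bigg[1+\Big(\frac{n^{1-1/p}}{k}\Big)^{p(2-p)/2}\bigg]\leq K_p(n,k)\leq C_p\bigg[1+\Big(\frac{n^{1-1/p}}{k}\Big)^{p(2-p)/2}\bigg].\label{M6}
\end{equation}
The same bounds hold for the best constant in \eqref{I3} over this class. In particular, for integers $k_n\geq2$, we have $\sup_nK_p(n,k_n)<\infty$ if and only if $\inf_nk_n/n^{1-1/p}>0$.}

\head{Remark 2.1.}For $p=3/2$, for example, the best constant under pairwise independence has order $n^{1/8}$. A bounded constant requires $k$ of order $n^{1/3}$, whereas $k=2$ suffices for a linear expectation. Splitting into independent blocks gives only the bound $n^{1/2}$ for $k=2$, and gives a bounded constant only when $k$ is of order $n$.
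\medskip

We turn to complete convergence and the strong law.

\head{Theorem 2.4.}{\it Let $1<p<2$, $1/p\leq\alpha<1$ and $q=2-\alpha(2-p)$. Let $\{X_n,n\geq1\}$ be centered, identically distributed and pairwise independent, with
\begin{equation}
\lim_{c\to\infty}\E[(|X_1|-c)_+]=0.\label{M7}
\end{equation}
If $C_{\V}[|X_1|^q]<\infty$, then for every $\varepsilon>0$,
\begin{equation}
\sum_{n=1}^\infty n^{\alpha p-2}\,\V\Big(\max_{j\leq n}|S_j|>\varepsilon n^\alpha\Big)<\infty.\label{M8}
\end{equation}
If $C_{\V}[|X_1|^{3-2/p}]<\infty$ and $\V$ is countably sub-additive, then $\V(S_n/n^{1/p}\not\to0)=0$.}
\medskip

Here $p<q<2$, and $q=3-2/p$ when $\alpha=1/p$. No weaker tail bound suffices, even under $k$-wise independence with $k$ arbitrarily large.

\head{Theorem 2.5.}{\it Let $k\geq2$, and let $\xi\geq0$ be an integrable random variable on a classical probability space. There is a centered, identically distributed, $k$-wise independent sequence $\{X_n,n\geq1\}$, on a space where $\V$ is countably sub-additive, which satisfies \eqref{M7},
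$$\V(|X_n|>u)\leq P(\xi>u)\qquad\text{for all }n\geq1,\ u\geq2k,$$
and, with an absolute constant $c_0>0$,
\begin{equation}
\V(|S_n|>x)\geq c_0\min\Big\{1,\frac{n^3P(\xi>3n)}{k^2x^2}\Big\}\qquad\text{for }\sqrt n\leq x\leq\frac{n}{48k}.\label{M9}
\end{equation}
Moreover, for $p,\alpha,q$ as in Theorem 2.4:

\noindent(i) if $E\xi^q=\infty$, then $\sum_{n=1}^\infty n^{\alpha p-2}\V(|S_n|>n^\alpha)=\infty$;

\noindent(ii) if $E\xi^{3-2/p}=\infty$, then $\V(S_n/n^{1/p}\not\to0)=1$.}

\head{Remark 2.2.}The relevant moment has order $p$ both for classical pairwise independent sequences (Rio, 1995) and for END sequences under sub-linear expectations (Wu and Wang, 2026). The larger order $q$ arises from combining limited independence with an uncertain distribution. It appears even though the mean is certain.

\head{Remark 2.3.}The failure of \eqref{I3} is not explained by the gap between $\E$ and the Choquet integral. In Theorem 2.5 take $P(\xi>u)=u^{-s}$ for $u\geq1$, where $p<s<3-2/p$. Then $\sup_iC_{\V}[|X_i|^p]<\infty$. However, \eqref{M9} gives $\liminf_n\V(|S_n|>n^{(3-s)/2})>0$, and $(3-s)/2>1/p$. So \eqref{I3} remains false for every fixed $k$ if $\E[|X_i|^p]$ is replaced by $C_{\V}[|X_i|^p]$.

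\section{Some lemmas}

The upper bounds use independence only through products. Let $I$ and $j$ be as in Definition 1.2. Let $F,g\in C_{l,Lip}$, with $\E[|F(X_I)|]$ and $\E[|g(X_j)|]$ finite. Then \eqref{I2} gives
\begin{equation}
\E[F(X_I)g(X_j)]=\E\big[F(X_I)_+\,\E[g(X_j)]+F(X_I)_-\,\E[-g(X_j)]\big].\label{L1}
\end{equation}
This vanishes if $g(X_j)$ is centered, and it equals $\E[F(X_I)]\E[g(X_j)]$ if $F,g\geq0$.

The first lemma is deterministic. Put
$$\chi(x)=\max\{-1/16,\min\{x,1/16\}\},\qquad H(x)=\min\{|x|,x^2\}.$$

\head{Lemma 3.1.}{\it Let $r$ be a positive integer with $r\equiv1\pmod4$, and let $G$ be the Taylor polynomial of $\sin x$ of degree $r$ at zero. For real $x_1,\ldots,x_n$, put
$$T_j=\sum_{i\leq j}\chi(x_i),\qquad R_j=\frac1{r!}\Big(2\sum_{i<j}|\chi(x_i)|\Big)^r.$$
Then
$$1-\cos\Big(\sum_{j=1}^nx_j\Big)\leq\sum_{j=1}^nG(T_{j-1})x_j+16\sum_{j=1}^n(2+R_j)H(x_j).$$}

\noindent\textbf{Proof.}~~Let $\Phi(x)=\int_0^xG(u)\,du$. The derivatives of $\Phi(x)-1+\cos x$ of orders $0,\ldots,r$ vanish at zero, and its derivative of the even order $r+1$ is $1-\cos x\geq0$. Hence $\Phi(x)\geq1-\cos x$ on $\R$. Taylor's formula also gives
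$$|G(x)|\leq1+2|x|^r/r!,\qquad|G'(x)|\leq1+|x|^r/r!.$$
Thus $|G(T_{j-1})|\leq1+R_j$. Every point between $T_{j-1}$ and $T_j$ has modulus at most $\max\{2\sum_{i<j}|\chi(x_i)|,1/8\}$, so $|G'|\leq2+R_j$ there. With $y_j=\chi(x_j)$ and $z_j=x_j-y_j$, it follows that
\begin{align*}
\Phi(T_j)-\Phi(T_{j-1})&\leq G(T_{j-1})y_j+(1+R_j)y_j^2\\
&\leq G(T_{j-1})x_j+(1+R_j)(|z_j|+y_j^2).
\end{align*}
Sum over $j$ and use $1-\cos(\sum_jx_j)\leq\Phi(T_n)+\sum_j|z_j|$. Finally, $|z_j|+y_j^2$ equals $x_j^2$ if $|x_j|\leq1/16$ and is at most $|x_j|$ otherwise. In both cases it is at most $16H(x_j)$. $\Box$

\medskip
The next lemma controls $R_j$ at scales above a multiple of $L/r$.

\head{Lemma 3.2.}{\it Under the assumptions of Theorem 2.1, let $1\leq r\leq k-1$ and $t>16L/r$. Then for every $j\leq n$,
$$\E\bigg[\frac1{r!}\Big(2\sum_{i<j}|\chi(X_i/t)|\Big)^r|X_j|^p\bigg]\leq\frac{8L}{rt}\,\E[|X_j|^p].$$}

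\noindent\textbf{Proof.}~~Write $Y_i=|\chi(X_i/t)|$ and $\lambda=L/t$, so that $\sum_i\E[Y_i]\leq\lambda\leq r/16$. Expand the $r$-th power into products $Y_{i_1}\cdots Y_{i_r}$. In each product, keep the first occurrence of each index and bound every later occurrence by $1/16$. At most $k-1$ distinct variables remain. By repeated use of \eqref{L1}, the expectation of their product with $|X_j|^p$ factorizes.

Given $i_1,\ldots,i_s$, the sum over $i_{s+1}$ contributes at most $\lambda$ from new indices and at most $s/16$ from repeated ones. Sub-additivity therefore yields
$$\E\Big[\Big(\sum_{i<j}Y_i\Big)^r|X_j|^p\Big]\leq\E[|X_j|^p]\prod_{s=0}^{r-1}\Big(\lambda+\frac s{16}\Big)\leq\frac{8\lambda}{r}\Big(\frac r8\Big)^r\E[|X_j|^p].$$
Multiply by $2^r/r!\leq(2e/r)^r$ and use $e<4$. $\Box$

\medskip
We next describe the spaces used for the lower bounds. Let $\Omega=\R^{\mathbb N}$, with coordinate maps $X_j$. A \emph{box} is a product of finite subsets of $\R$, and a \emph{law} is a Borel probability measure carried by a box. Let $\mathcal F$ consist of the sets whose intersection with every box is Borel. Let $\mathcal H$ consist of the $\mathcal F$-measurable functions that are bounded on every box. Then $\mathcal H$ contains all real functions of finitely many coordinates, and every law integrates every element of $\mathcal H$. A finitely supported probability on $\R^n$ is regarded as a law by appending zeros.

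The \emph{$k$-conditionals} of a law $Q$ are the distributions of $X_j$ under $Q(\,\cdot\mid X_I=z)$, where $I\subset\{1,\ldots,j-1\}$, $0\leq|I|\leq k-1$ and $Q(X_I=z)>0$. The following lemma adapts the known description of independence by conditional distributions; compare Guo and Li (2021) and Li (2021).

\head{Lemma 3.3.}{\it Let $k\geq2$. Let $\mathcal M$ be a convex set of finitely supported probabilities on $\R$ with mean zero, and suppose $\delta_0\in\mathcal M$. Call a law admissible if all its $k$-conditionals lie in $\mathcal M$, and let $\E=\sup_QE_Q$, the supremum being over admissible laws. Then $\{X_j\}$ is centered, identically distributed and $k$-wise independent, with
\begin{equation}
\E[\varphi(X_j)]=\sup_{\mu\in\mathcal M}\int\varphi\,d\mu.\label{L2}
\end{equation}
Also $\V(A)=\sup_QQ(A)$ for $A\in\mathcal F$, so $\V$ is countably sub-additive.}

\medskip
\noindent\textbf{Proof.}~~The formula for $\V$ holds because $I_A\in\mathcal H$. By convexity, a law is admissible if the conditional distribution of each coordinate given its whole past lies in $\mathcal M$. In \eqref{L2}, the inequality $\leq$ follows by taking $I=\emptyset$. For the reverse inequality, give $X_j$ the distribution $\mu$ and set the other coordinates to zero. Thus the coordinates are centered and identically distributed.

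Fix $I$ and $j$ as in Definition 1.2, and suppose that $\varphi^*(z)=\E[\varphi(z,X_j)]$ is finite for all $z$. For admissible $Q$, conditioning on $X_I$ gives $E_Q\varphi(X_I,X_j)\leq E_Q\varphi^*(X_I)$.

Conversely, given an admissible $Q$ and $\varepsilon>0$, define $Q'$ as follows. The vector $X_I$ has the same distribution as under $Q$. Given $X_I=z$, the coordinate $X_j$ has a distribution $\mu_z\in\mathcal M$ with $\int\varphi(z,y)\,\mu_z(dy)\geq\varphi^*(z)-\varepsilon$. All other coordinates vanish. Under $Q'$, each conditional distribution given the whole past is $\delta_0$, some $\mu_z$, or a $k$-conditional of $Q$. So $Q'$ is admissible, and $E_{Q'}\varphi(X_I,X_j)\geq E_Q\varphi^*(X_I)-\varepsilon$. Taking suprema proves \eqref{I2}. $\Box$

\medskip
Let $\Lambda$ be the set of odd integers $m$ with $|m|<4k$. For $m\in\Lambda$ put $\theta_m=\sin(m\pi/(8k))$. Then $|\theta_m|<1$ and
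\begin{equation}
\frac{|m|}{4k}\leq|\theta_m|\leq\frac{|m|}{k}.\label{L3}
\end{equation}

\head{Lemma 3.4.}{\it Let $k\geq2$ and $0<\eta\leq1/(8k)$. There are real numbers $\nu_m$, $m\in\Lambda$, with $|\nu_m|\leq12k\eta\,m^{-2}(1+\theta_m^2)^{-k}$, such that every polynomial $f$ of degree less than $k$ satisfies
$$f(\eta)-f(-\eta)=\sum_{m\in\Lambda}\nu_mf(\theta_m).$$}

\noindent\textbf{Proof.}~~Let $\Pi$ be the Chebyshev polynomial of degree $4k$, so that $\Pi(\sin\phi)=\cos(4k\phi)$. It is even and bounded by one on $[-1,1]$. Its zeros are the $\theta_m$, and $|\Pi'(\theta_m)|\geq4k$. The polynomial $f(x)(1-x^2)^k$ has degree less than $4k$, so Lagrange interpolation gives
$$f(x)(1-x^2)^k=\sum_{m\in\Lambda}f(\theta_m)(1-\theta_m^2)^k\frac{\Pi(x)}{\Pi'(\theta_m)(x-\theta_m)}.$$
Subtracting the values at $\eta$ and $-\eta$, we obtain the required identity with
$$\nu_m=\frac{(1-\theta_m^2)^k}{(1-\eta^2)^k}\cdot\frac{2\eta\,\Pi(\eta)}{\Pi'(\theta_m)(\eta^2-\theta_m^2)}.$$
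By \eqref{L3}, $\eta\leq|\theta_m|/2$ and $\theta_m^2-\eta^2\geq3m^2/(64k^2)$. The second factor therefore has modulus at most $32k\eta/(3m^2)$. It remains to use $(1-\eta^2)^k\geq1-k\eta^2\geq8/9$ and $1-\theta_m^2\leq(1+\theta_m^2)^{-1}$. $\Box$

\medskip
The last lemma contains the construction behind Theorems 2.2 and 2.5.

\head{Lemma 3.5.}{\it Let $1<p<2$, $k\geq2$ and $t=n/k$. Suppose that $\sqrt n\leq x\leq t/48$ and $0\leq\gamma\leq1$, and put $\beta=\gamma x^2/(nt^2)$. There is a finitely supported probability $Q$ on $\R^n$ with $Q(|S_n|>x)\geq c_p\gamma$ whose $k$-conditionals $\mu$ all have mean zero and satisfy
\begin{equation}
\int|y|^p\,\mu(dy)\leq\frac{2+\beta t^p}{3},\qquad\mu(|y|>2k)\leq\beta,\qquad\mu(|y|>3n)=0.\label{L4}
\end{equation}}

\noindent\textbf{Proof.}~~We construct the distribution of three times the desired vector. Let $\eta=6x/n\leq1/(8k)$, and take $\nu_m$ from Lemma 3.4. Let $\rho_\theta$ be the probability on $\{-1,1\}$ with mean $\theta$, and set
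$$\sigma_m=\frac{\rho_{\theta_m}+\theta_m^2\,\delta_{-1/\theta_m}}{1+\theta_m^2}.$$
The probability $\sigma_m$ has mean zero and second moment at most $2$. It is carried by $\{1\leq|y|\leq4k\}$, so its $p$-th absolute moment is also at most $2$. Define
$$b_m=\frac{\gamma\eta|\nu_m|}{2|m|t},\qquad J_{mi}=-(n-i)\theta_m-|m|t\operatorname{sgn}\nu_m,\qquad w_m=864|m|^{p-3}.$$
Lemma 3.4 and \eqref{L3} give, for $1\leq i\leq n$,
\begin{equation}
b_m\leq216\,\beta|m|^{-3}(1+\theta_m^2)^{-k},\qquad|J_{mi}|\leq2|m|t\leq8n.\label{L5}
\end{equation}
Consider the positive measure $\tilde Q=Q_1+Q_2+Q_3$, where
\begin{align*}
Q_1&=\frac\gamma2\big(\rho_\eta^{\otimes n}+\rho_{-\eta}^{\otimes n}\big),\\
Q_2&=\sum_{m\in\Lambda}b_m\sum_{i=1}^n\rho_{\theta_m}^{\otimes(i-1)}\otimes\delta_{J_{mi}}\otimes\delta_0^{\otimes(n-i)},\\
Q_3&=\sum_{m\in\Lambda}w_m\,\sigma_m^{\otimes n}.
\end{align*}
The first part produces the large sum and the second cancels its drift. The third keeps a jump unlikely whatever $k-1$ earlier values are observed.

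\textbf{Step 1. The size of the sum.} Since $\sum_{m\in\Lambda}|m|^{-3}<3$ and $n\beta\leq48^{-2}$, the mass of $Q_2$ is at most one by \eqref{L5}. Since $p<2$, the mass of $Q_3$ is at most $C_p$. Hence $\tilde Q(\R^n)\leq C_p$. Under $\rho_{\pm\eta}^{\otimes n}$, the sum $S_n$ has mean $\pm6x$ and variance at most $n\leq x^2$. Chebyshev's inequality gives $\tilde Q(|S_n|>3x)\geq8\gamma/9$.

\textbf{Step 2. Conditional means.} Fix $j\leq n$ and an event $D=\{X_I=z\}$, where $I\subset\{1,\ldots,j-1\}$ and $|I|\leq k-1$. The function $f(\theta)=\rho_\theta^{\otimes n}(D)$ is a polynomial of degree less than $k$.

The measure $Q_3$ contributes nothing to $\int_DX_j\,d\tilde Q$. In $Q_2$, the terms with $i<j$ have $X_j=0$. The term $i=j$ contributes $b_mf(\theta_m)J_{mj}$, and each of the $n-j$ terms with $i>j$ contributes $b_mf(\theta_m)\theta_m$. Therefore, by Lemma 3.4,
\begin{align*}
\int_DX_j\,d\tilde Q&=\frac{\gamma\eta}2\big(f(\eta)-f(-\eta)\big)+\sum_mb_mf(\theta_m)\big((n-j)\theta_m+J_{mj}\big)\\
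&=\frac{\gamma\eta}2\Big(f(\eta)-f(-\eta)-\sum_m\nu_mf(\theta_m)\Big)=0.
\end{align*}

\textbf{Step 3. Conditional moments and tails.} We have $\rho_{\theta_m}\leq(1+\theta_m^2)\sigma_m$, and $D$ involves fewer than $k$ coordinates. So $f(\theta_m)\leq(1+\theta_m^2)^k\sigma_m^{\otimes n}(D)$, and \eqref{L5} yields
\begin{equation}
b_mf(\theta_m)\leq\frac{\beta}{4|m|^p}\,w_m\sigma_m^{\otimes n}(D).\label{L6}
\end{equation}
Under $Q_1$, and under the terms of $Q_2$ with $i\neq j$, we have $|X_j|\leq1$. Also $|J_{mj}|^p\leq4|m|^pt^p$. Hence \eqref{L6} gives
$$\int_D|X_j|^p\,d\tilde Q\leq Q_1(D)+Q_2(D)+\beta t^pQ_3(D)+2Q_3(D)\leq(2+\beta t^p)\tilde Q(D).$$
Only the terms of $Q_2$ with $i=j$ can have $|X_j|>4k$. By \eqref{L6} again,
$$\tilde Q(D\cap\{|X_j|>4k\})\leq\sum_mb_mf(\theta_m)\leq\beta\tilde Q(D).$$
Finally, $k\leq n$ by assumption, so $|X_j|\leq8n$ on the support of $\tilde Q$. Normalize $\tilde Q$ to have mass one and divide all coordinates by $3$. The resulting probability has all the stated properties. $\Box$

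\section{The proofs of the main results}

\noindent\textbf{Proof of Theorem 2.1.}~~If $M=0$, the claims follow from $|S_n|^p\leq n^{p-1}\sum_i|X_i|^p$. Assume $M>0$, and write
$$\psi(s)=\min\{|s|^p,\tau^{p-2}s^2\}=s^2\max\{\tau,|s|\}^{p-2}.$$
Since $\E$ need not be countably sub-additive, we first reduce the problem to finitely many scales.

Put $a=M^{1/p}$, $W_j=(|X_j|-a)_+$ and $W=\sum_jW_j$. Then $\sum_j\E[W_j]\leq a^{1-p}M=a$. On $[0,\infty)$ the function $y^{p-1}$ is sub-additive and at most $a^{p-1}+a^{p-2}y$. Therefore
$$W^p=\sum_jW_jW^{p-1}\leq\sum_jW_j^p+a^{p-1}\sum_jW_j+a^{p-2}\sum_{i\neq j}W_iW_j.$$
By \eqref{L1}, $\E[W_iW_j]=\E[W_i]\E[W_j]$ for $i\neq j$, and so
\begin{equation}
\E[W^p]\leq3M.\label{P1}
\end{equation}

Let $t_\ell=80\cdot2^\ell\tau$ for $\ell\geq0$, and choose $N$ with $t_N\geq2na$. If $|S_n|>t_N$, then $|S_n|\leq na+W$ implies $|S_n|\leq2W$. If $|S_n|\leq t_N$, take the least $\ell$ with $|S_n|\leq t_\ell$. Then $t_\ell\leq80\max\{\tau,|S_n|\}$. Since $1-\cos u\geq u^2/3$ for $|u|\leq1$, we get $t_\ell^p(1-\cos(S_n/t_\ell))\geq\psi(S_n)/240$. Thus, at every point of $\Omega$,
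\begin{equation}
\psi(S_n)\leq4W^p+240\,Z,\qquad\text{where }Z=\sum_{\ell=0}^Nt_\ell^p\big(1-\cos(S_n/t_\ell)\big).\label{P2}
\end{equation}

Let $r$ be the largest integer not exceeding $k-1$ with $r\equiv1\pmod4$. Then $k\leq r+4\leq5r$, so
\begin{equation}
L/t_\ell<2^{-\ell}r/16.\label{P3}
\end{equation}
Apply Lemma 3.1 to $x_j=X_j/t_\ell$, and denote the corresponding quantities by $T_{\ell,j}$ and $R_{\ell,j}$. For every real $y$ we have $t_\ell^pH(y/t_\ell)\leq|y|^p$. Since $1<p<2$, we also have
$$\sum_{\ell=0}^Nt_\ell^pH(y/t_\ell)\leq\sum_{t_\ell\leq|y|}t_\ell^{p-1}|y|+\sum_{t_\ell>|y|}t_\ell^{p-2}y^2\leq C_p|y|^p.$$
Summing over the scales before taking any expectation, we obtain
$$Z\leq\sum_{\ell=0}^N\sum_{j=1}^nt_\ell^{p-1}G(T_{\ell,j-1})X_j+C_p\sum_{j=1}^n|X_j|^p+16\sum_{\ell=0}^N\sum_{j=1}^nR_{\ell,j}|X_j|^p.$$
The variable $G(T_{\ell,j-1})$ is a finite sum of bounded Lipschitz functions, each depending on at most $r\leq k-1$ of $X_1,\ldots,X_{j-1}$. Since $X_j$ is centered, \eqref{L1} and sub-additivity give $\E[G(T_{\ell,j-1})X_j]\leq0$. By Lemma 3.2 and \eqref{P3},
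$$\E[R_{\ell,j}|X_j|^p]\leq2^{-\ell-1}\E[|X_j|^p].$$
Hence $\E[Z]\leq C_pM$. Together with \eqref{P1} and \eqref{P2}, this proves \eqref{M1}.

The function $\psi$ is even and increasing on $[0,\infty)$, so $\V(|S_n|>x)\leq C_pM/\psi(x)$. Letting $\tau\downarrow L/k$ gives \eqref{M2}. Next, for every $u>0$,
$$|s|^p\leq u^p+\big(1+(\tau/u)^{2-p}\big)\psi(s).$$
With $u=(M\tau^{2-p})^{1/2}$, this and \eqref{M1} give $\E[|S_n|^p]\leq C_p(M+u^p)$. Letting $\tau\downarrow L/k$ proves \eqref{M3}. $\Box$

\head{Proof of Theorem 2.2.}Apply Lemma 3.3 to the set $\mathcal M$ of all finitely supported probabilities with mean zero and $p$-th absolute moment at most one. Since $\rho_0\in\mathcal M$, we have $\E[|X_1|]=\E[|X_1|^p]=1$.

Let $u=\max\{2x,(2n)^{1/p}\}$. Consider the law under which $X_1,\ldots,X_n$ are independent, take each of the values $\pm u$ with probability $u^{-p}/2$, and vanish otherwise. This law is admissible. The event that exactly one coordinate is nonzero gives
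\begin{equation}
\V(|S_n|>x)\geq nu^{-p}(1-u^{-p})^{n-1}\geq\frac18\min\{1,nx^{-p}\}.\label{P4}
\end{equation}

Put $t=n/k$. If $x<\sqrt n$, then $nx^{-p}\geq1$. If $x>t/48$, then $t^{2-p}x^{-2}\leq48x^{-p}$. In either case \eqref{P4} implies \eqref{M4}.

In the remaining case, apply Lemma 3.5 with $\gamma=\min\{1,nt^{2-p}x^{-2}\}$. Then $\beta t^p\leq1$, so the resulting law is admissible by \eqref{L4}. Hence $\V(|S_n|>x)\geq c_p\gamma$, which together with \eqref{P4} proves \eqref{M4}.

Taking $x=n^{1/p}$ and $x=(nt^{2-p})^{1/2}$ in \eqref{M4}, we find
\begin{equation}
\sup_{x>0}x^p\,\V(|S_n|>x)\geq c_p\big(n+n^{p/2}(n/k)^{p(2-p)/2}\big).\label{P5}
\end{equation}
Markov's inequality now gives \eqref{M5}. $\Box$

\head{Proof of Theorem 2.3.}Jensen's and H\"older's inequalities give $L\leq n^{1-1/p}M^{1/p}$. Substitution in \eqref{M3} proves the upper bound in \eqref{M6}. By Markov's inequality, the best constant in \eqref{I3} is at most $K_p(n,k)$. Dividing \eqref{P5} by $M=n$ shows that it is at least the left side of \eqref{M6}. This proves both sets of bounds, and the last assertion follows. $\Box$

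\head{Proof of Theorem 2.4.}We use a dyadic decomposition in which the truncation level depends on the block length, in the spirit of Rio (1995). Put
$$A(t)=\E[\min\{X_1^2,t^2\}],\qquad B(t)=\E[(|X_1|-t)_+].$$
Condition \eqref{M7} implies $\E[|X_1|]<\infty$.

For bounded $Y\geq0$ in $\mathcal H$ we have $\E[Y]\leq C_{\V}[Y]$. Indeed, $Y\leq\eta+\eta\sum_{i\geq1}I_{\{Y>i\eta\}}$ with finitely many nonzero terms, so the definition of $\V$ gives $\E[Y]\leq\eta+C_{\V}[Y]$ for every $\eta>0$. Apply this to $\min\{X_1^2,t^2\}$ and to $\min\{(|X_1|-t)_+,c\}$, and let $c\to\infty$ using \eqref{M7}. We get
$$A(t)\leq\int_0^t2u\,\V(|X_1|>u)\,du,\qquad B(t)\leq\int_t^\infty\V(|X_1|>u)\,du.$$
Set $d_i=2^{i(q-2)}\big(A(2^i)+2^iB(2^i)\big)$. Since $1<q<2$, summing geometric series under the integrals gives
\begin{equation}
\sum_{i=0}^\infty d_i\leq C\int_0^\infty u^{q-1}\V(|X_1|>u)\,du<\infty.\label{P6}
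\end{equation}

Let $Y_i=\max\{-t,\min\{X_i,t\}\}$. Since $X_j$ is centered, $\E[\pm Y_j]\leq B(t)$. By \eqref{L1}, $\E[Y_iY_j]\leq\E[|X_1|]B(t)$ for $i<j$. Let $\Delta$ be a block of $m$ consecutive indices. Markov's inequality, applied to $(\sum_{\Delta}Y_i)^2$ and to $\sum_{\Delta}|X_i-Y_i|$, yields
\begin{equation}
\V\Big(\Big|\sum_{i\in\Delta}X_i\Big|>x\Big)\leq\frac{4m}{x^2}\Big(A(t)+\big(m\E[|X_1|]+x\big)B(t)\Big)\qquad(t,x>0).\label{P7}
\end{equation}

Fix $N\geq0$. For $0\leq h\leq N$, divide $\{1,\ldots,2^N\}$ into $2^h$ consecutive blocks of length $2^{N-h}$. Every initial segment is a disjoint union of such blocks, with at most one for each $h$. Put $x_h=\varepsilon2^{\alpha N}/(2(h+1)^2)$, so that $\sum_hx_h<\varepsilon2^{\alpha N}$. If $\max_{j\leq2^N}|S_j|>\varepsilon2^{\alpha N}$, then for some $h$ a block of length $2^{N-h}$ has a sum exceeding $x_h$ in modulus.

For these blocks use \eqref{P7} with $t=2^{N-s_h}$, where $s_h=\lfloor(1-\alpha)h\rfloor$. Both $2^{N-h}$ and $2^{\alpha N}$ are at most $t$. The $2^h$ blocks therefore contribute at most
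$$C(h+1)^42^{(1-2\alpha)N}\big(A(t)+tB(t)\big)=C(h+1)^42^{(3-q-2\alpha)N}2^{-(2-q)s_h}d_{N-s_h}.$$
Now $3-q-2\alpha=1-\alpha p$. By \eqref{P6} and $\alpha<1$,
\begin{equation}
\sum_{N=0}^\infty2^{(\alpha p-1)N}\V\Big(\max_{j\leq2^N}|S_j|>\varepsilon2^{\alpha N}\Big)\leq C\sum_{h=0}^\infty(h+1)^42^{-(2-q)s_h}\sum_{i=0}^\infty d_i<\infty.\label{P8}
\end{equation}
As $\varepsilon$ is arbitrary, grouping the terms with $2^{N-1}<n\leq2^N$ gives \eqref{M8}.

For the strong law take $\alpha=1/p$, so that $q=3-2/p$. By \eqref{P8} and countable sub-additivity, $2^{-N/p}\max_{j\leq2^N}|S_j|\to0$ outside a set of capacity zero. Outside that set $S_n/n^{1/p}\to0$. $\Box$

\head{Proof of Theorem 2.5.}Apply Lemma 3.3 to the set $\mathcal M$ of all finitely supported probabilities $\mu$ with mean zero such that $\mu(|y|>u)\leq P(\xi>u)$ for every $u\geq2k$. The asserted tail bound follows at once. For $c\geq2k$, \eqref{L2} gives $\E[(|X_1|-c)_+]\leq E(\xi-c)_+$, which proves \eqref{M7}.

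For $\sqrt n\leq x\leq n/(48k)$, use Lemma 3.5 with exponent $3/2$ and
$$\gamma=\min\Big\{1,\frac{n^3P(\xi>3n)}{k^2x^2}\Big\}.$$
Then $\beta=\gamma k^2x^2/n^3\leq P(\xi>3n)$. By the last two statements in \eqref{L4}, the resulting law is admissible. This proves \eqref{M9}.

Since $1/2<\alpha<1$, we may take $x=n^\alpha$ for all large $n$. Denote the corresponding law by $Q^{(n)}$, and put
$$\gamma_n=\min\{1,k^{-2}n^{3-2\alpha}P(\xi>3n)\}.$$
We claim that $E\xi^q=\infty$ implies
\begin{equation}
\sum_{N}2^{(\alpha p-1)N}\gamma_{2^N}=\infty.\label{P9}
\end{equation}
If $\gamma_{2^N}=1$ infinitely often, this follows from $\alpha p\geq1$. Otherwise the terms are eventually $k^{-2}2^{qN}P(\xi>3\cdot2^N)$, whose sum diverges because $E\xi^q=\infty$. This proves the claim. Since $\gamma_n\geq\gamma_{2^N}/4$ for $2^{N-1}<n\leq2^N$, assertion (i) follows from \eqref{M9} and \eqref{P9}.

For (ii), take $\alpha=1/p$. Let $Q$ be the law under which the blocks $(X_j)_{2^N<j\leq2^{N+1}}$, for all large $N$, are independent with distributions $Q^{(2^N)}$, and the earlier coordinates vanish. Conditioning on coordinates from other blocks has no effect, so $Q$ is admissible. The events
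$$\{|S_{2^{N+1}}-S_{2^N}|>2^{N/p}\}$$
are independent under $Q$, and their probabilities have infinite sum by \eqref{P9}. By the second Borel--Cantelli lemma, infinitely many of them occur $Q$-almost surely. Hence $Q(S_n/n^{1/p}\not\to0)=1$, and (ii) follows. $\Box$

\end{document}
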